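# A Short Convergence Proof for Model Agnostic Multilevel Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAME method of Natesan Ramamurthy, Vinzamuri, Zhang and Dhurandhar builds a tree of explanations by increasing a fusion penalty and taking one ADMM step for each penalty value. Their main theorem says that the iterates approach the exact solution path as the grid of penalties is refined. We give a short, elementary proof. Earlier arguments need a linear convergence rate for ADMM that is uniform in the penalty, together with a Lipschitz solution path. We use neither. One monotonicity inequality, applied twice, bounds the optimality residual along the whole run, and convexity turns a small residual into a small distance. The proof needs no rank or connectivity assumption, allows any initialization, and gives uniform bounds that imply the original averaged ones.

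## 1 Introduction

A regularized model is often wanted at many penalty values at once. In convex clustering, for example, the solutions trace out a dendrogram. In model agnostic multilevel explanations (MAME) [1], they lead from one explanation per example, at the leaves of a tree, to a shared explanation at the root. Solving each problem to convergence is expensive, so MAME uses *algorithmic regularization* (AR). It takes one step of the alternating direction method of multipliers (ADMM), multiplies the penalty by $t>1$, and repeats. Theorem 3.1 of [1] justifies this shortcut as $t\to1$ and the first penalty $\epsilon\to0$.

The proof in [1] follows the distance from the iterate to a moving solution. It must therefore show that each step contracts this distance and that the solution moves slowly. Both claims are delicate, because the loss need not be strongly convex: the experiments in [1] fit up to 128 coefficients to neighborhoods of 10 points. The solution path can even jump (Section 4).

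We follow the *residual* of the optimality conditions instead. With a fixed penalty, the ADMM residual never increases. When the penalty grows, the extra term is a multiple of a difference of consecutive fusion costs, and these differences nearly telescope. The resulting estimate refers to just one exact solution, the one at the leaves.

## 2 Related Work

AR is due to Hu, Chi and Allen [2]. Weylandt, Nagorski and Allen [3] proved Hausdorff convergence of AR for convex clustering, where the loss is strongly convex. They combine linear convergence of ADMM, Lipschitz continuity of the path, and an induction on the accumulated error. The proof in [1] adapts these three steps and invokes the theory of Hong and Luo [4] for the first. These are the closest arguments we know, and none of the three steps occurs below.

Simonetto [5] and Dall'Anese, Simonetto and Bernstein [6] study iterations of time-varying averaged operators. Without contraction they bound the mean squared residual, under boundedness hypotheses and an assumed bound on the motion of the fixed points. We bound individual residuals and assume nothing about that motion.

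Most of our tools are classical. For equal penalties, Lemma A.1 is the firm nonexpansiveness of the Douglas–Rachford map [7, 8]. The idea of combining summability and monotonicity of residuals comes from the fixed-penalty analysis of He and Yuan [9]; see also Davis and Yin [10]. Lemma A.3 is a version of the usual convexity argument for nearness of minimizers [11]. The step we contribute is Lemma A.2, which carries the argument of [9] over to a growing penalty.

## 3 Method

Let $\Theta\in\mathbb R^{p\times n}$ have the explanations $\theta_1,\dots,\theta_n$ as columns. Let $D$ be the incidence matrix of a graph with edge weights $w_l>0$, so that the columns of $\Theta D$ are the differences $\theta_i-\theta_j$ along edges. We divide the objective of [1] by the ADMM parameter $\rho>0$, which changes neither minimizers nor iterates. Its three parts are

$$
F(\Theta)=\frac1\rho\sum_{i=1}^n\sum_{z\in\mathcal N_i}\psi(x_i,z)\big(f(z)-g(z)^T\theta_i\big)^2,
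$$

$$
R(U)=\frac1\rho\sum_i\alpha_i\|u_i\|_1,\qquad P(V)=\frac1\rho\sum_l w_l\|v_l\|_2 .
$$

Here $f$ is the black box, $g$ is the feature map, the neighborhoods $\mathcal N_i$ are finite, and $\psi,\alpha_i\ge0$. Put $M\Theta=(\Theta,\Theta D)$ and $h_\beta(U,V)=R(U)+\beta P(V)$. For $\beta\ge0$, MAME minimizes

$$
J_\beta(\Theta)=F(\Theta)+h_\beta(M\Theta). \tag{1}
$$

Unmarked norms are Euclidean. Write $S_\beta$ for the set of minimizers and $d_\beta(\Theta)$ for the distance from $\Theta$ to $S_\beta$. The proof in [1] treats the minimizer as a single point $\Theta^{(\beta)}$, in which case

$$
d_\beta(\Theta)=\|\Theta-\Theta^{(\beta)}\|.
$$

We do not assume uniqueness.

### 3.1 Optimization Details

Collect the auxiliary variables as $Y=(U,V)$ and the scaled dual variables as $Z=(Z_1,Z_2)$. Set $\beta_0=0$ and $\beta_k=\epsilon t^{k-1}$ for $k\ge1$. From an initial triple that does not depend on $(t,\epsilon)$, AR computes

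$$
\begin{aligned}
\Theta^{(k)}&=\arg\min_\Theta\ F(\Theta)+\tfrac12\|M\Theta-Y^{(k-1)}+Z^{(k-1)}\|^2,\\
Y^{(k)}&=\arg\min_Y\ h_{\beta_k}(Y)+\tfrac12\|M\Theta^{(k)}-Y+Z^{(k-1)}\|^2,\\
Z^{(k)}&=Z^{(k-1)}+M\Theta^{(k)}-Y^{(k)}.
\end{aligned}\tag{2}
$$

As in the proof in [1], post-processing and the numerical stopping tolerance are left out. The run *starts at the leaves* if it starts at a primal-dual solution for $\beta=0$, that is,

$$
\Theta^{(0)}\in S_0,\qquad Y^{(0)}=M\Theta^{(0)},\qquad Z^{(0)}=(-\nabla F(\Theta^{(0)}),0).
$$

Fix $B\in(0,\infty]$. In the theorem, $\beta$ ranges over the real numbers in $[0,B]$, and $k\ge0$ ranges over the indices with $\beta_k\le B$. The proof in [1] works on such a range with a finite endpoint $\beta_{\max}$.

**Theorem 3.1.** *For every $\delta>0$ there is an integer $N$ such that, for all $(t,\epsilon)$ sufficiently close to $(1,0)$,*

$$
\sup_\beta\,\inf_k\, d_\beta(\Theta^{(k)})\le\delta,\qquad \sup_{k\ge N}\,\inf_\beta\, d_\beta(\Theta^{(k)})\le\delta. \tag{3}
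$$

*If the run starts at the leaves, one can take $N=0$. Consequently,*

$$
\max\Big\{E_\beta\big(\inf_k d_\beta(\Theta^{(k)})\big),\ E_k\big(\inf_\beta d_\beta(\Theta^{(k)})\big)\Big\}\xrightarrow{(t,\epsilon)\to(1,0)}0. \tag{4}
$$

*For a start at the leaves, the expectations may be taken under any probability distributions, possibly depending on $(t,\epsilon)$. For any other start, the only condition is that the weight $E_k$ gives to each fixed index tends to zero.*

Statement (4) is Theorem 3.1 of [1]. That paper specifies neither the distributions nor the dual initialization, so we leave both free. The condition on $E_k$ holds for the uniform average over the run when $B$ is finite. Some such condition is needed for an arbitrary start, since $\Theta^{(0)}$ may lie anywhere. With unique minimizers and a start at the leaves, (3) is convergence in the Hausdorff metric.

Appendix A proves the theorem for finite $B$. Appendix B adds the case $B=\infty$.

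## 4 Examples

Two instances of (1) explain the form of the proof and of the statement.

**The path can jump.** Take two examples and one feature, which vanishes on the second neighborhood:

$$
J_\beta=(\theta_1-2)^2+|\theta_1|+|\theta_2|+\beta|\theta_1-\theta_2|.
$$

Minimizing the last two terms over $\theta_2$ leaves $\min(1,\beta)|\theta_1|$. The unique minimizer is therefore $((3-\beta)/2,\,0)$ for $\beta<1$ and $(1,1)$ for $\beta>1$. Thus the Lipschitz lemma of [1] needs an additional hypothesis. The appendix of [1] uses that lemma to obtain an intermediate $O(\epsilon+t-1)$ bound on distances. That rate is not part of the theorem, and we do not claim it.

**Multiple minimizers must be treated as a set.** Take two identical features:

$$
J_\beta=\sum_{i=1}^2\big[(\theta_{i1}+\theta_{i2}-1)^2+\|\theta_i\|_1\big]+\beta\|\theta_1-\theta_2\|_2 .
$$

Both $\theta_1=\theta_2=(\tfrac12,0)$ and $\theta_1=\theta_2=(0,\tfrac12)$ minimize every $J_\beta$. A run that starts at the leaves from either point never moves. Hence convergence to an arbitrarily selected minimizer is false, and we measure the distance to $S_\beta$.

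## 5 Conclusion

Convergence of the MAME path follows from monotonicity and compactness. It requires no contraction of the ADMM step and no regularity of the exact path. The argument also gives an explicit guarantee: for a start at the leaves, the squared residual at step $k$ is at most $2P(\Theta^{(0)}D)\,(\epsilon+(t-1)\beta_k)$, however badly conditioned the local regressions are.

## A Proof of Theorem 3.1

We use three lemmas. The first compares two ADMM states, the second shows that residuals are small, and the third converts residuals into distances. The only result we quote is the subdifferential rule $\partial(G+h\circ M)=\partial G+M^*(\partial h)\circ M$ for finite convex $G,h$ and linear $M$ [12, Theorems 23.8 and 23.9].

Write $F(\Theta)=\|A\Theta-y\|^2$ with $A$ linear, and let $L_\beta$ be the null space of the seminorm $\|A\Theta\|+h_\beta(M\Theta)$. The function $J_\beta$ is invariant under translation by $L_\beta$ and tends to infinity on $L_\beta^\perp$. So its sublevel sets are compact modulo $L_\beta$, and $S_\beta\ne\emptyset$. Note that $L_\beta=L_1$ for all $\beta>0$. If every $\alpha_i$ is positive, these subspaces are zero and can be ignored.

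Call $(\Theta,Y,Z)$ a *$\beta$-state*, with *residual* $r=M\Theta-Y$, if

$$
Z\in\partial h_\beta(Y),\qquad \nabla F(\Theta)=-M^*(Z+r). \tag{5}
$$

Put $s=Y+Z$. A state is *exact* if $r=0$. By the subdifferential rule, $S_\beta$ consists of the first components of the exact $\beta$-states.

The optimality conditions in (2) say that $(\Theta^{(k+1)},Y^{(k)},Z^{(k)})$ is a $\beta_k$-state for each $k\ge1$. We call it *state $k$* and write $r_k$, $s_k$ and $P_k=P(V^{(k)})$ for its data. The last line of (2) becomes

$$
s_{k+1}=s_k+r_k .
$$

Fix an exact $0$-state, with data $\Theta_*$, $s_*$ and $P_*=P(\Theta_*D)$, and let $a=\|s_1-s_*\|$. Since $s_1=M\Theta^{(1)}+Z^{(0)}$, the number $a$ does not depend on $(t,\epsilon)$. For a start at the leaves, choose the initial triple as this exact state. Then $\Theta^{(1)}=\Theta^{(0)}$ and $a=0$.

**Lemma A.1 (Comparison of Two States).** *Let $\Delta$ denote the difference between corresponding quantities of two states, and let $\Delta P$ be the difference of their values $P(V)$. Then*

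$$
\|\Delta s+\Delta r\|^2+\|\Delta r\|^2+2\,\Delta\beta\,\Delta P\le\|\Delta s\|^2 .
$$

*Proof.* Adding the subgradient inequalities for $Z\in\partial h_\beta(Y)$ and $Z'\in\partial h_{\beta'}(Y')$ gives

$$
\langle\Delta Y,\Delta Z\rangle\ge h_\beta(Y)-h_\beta(Y')+h_{\beta'}(Y')-h_{\beta'}(Y)=\Delta\beta\,\Delta P. \tag{6}
$$

Since $\nabla F$ is monotone and $M\Theta=Y+r$, (5) gives

$$
0\ge\langle\Delta Y+\Delta r,\Delta Z+\Delta r\rangle\ge\Delta\beta\,\Delta P+\langle\Delta s,\Delta r\rangle+\|\Delta r\|^2 .
$$

Multiply by $2$ and add $\|\Delta s\|^2$. ∎

**Lemma A.2 (Residual Bound).** *For $k\ge N\ge1$,*

$$
\|r_k\|^2\le \frac{a^2}{N}+2P_*\beta_N+(t-1)(a^2+2P_*\beta_k).
$$

*Proof.* Comparing state $j$ with the exact $0$-state gives

$$
\|s_{j+1}-s_*\|^2+\|r_j\|^2+2\beta_j(P_j-P_*)\le\|s_j-s_*\|^2 .
$$

Summing over $j$, we obtain

$$
\sum_{j=1}^k\big(\|r_j\|^2+2\beta_jP_j\big)\le a^2+2P_*\sum_{j=1}^k\beta_j. \tag{7}
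$$

Put $\eta=1-1/t\in(0,1)$ and $e_j=\|r_j\|^2+2\eta\beta_jP_j$. Now compare states $j+1$ and $j$. Here $\Delta s=r_j$, $\Delta s+\Delta r=r_{j+1}$ and $\Delta\beta=\eta\beta_{j+1}$, so

$$
e_{j+1}\le\|r_j\|^2+2\eta\beta_{j+1}P_j=e_j+\eta(t-1)\,2\beta_jP_j. \tag{8}
$$

By (7) with $k=N$, some $i\le N$ has $e_i\le a^2/N+2P_*\beta_N$. Sum (8) from $i$ to $k-1$, and use (7) and $\sum_{j\le k}\beta_j\le\beta_k/\eta$. This gives

$$
\|r_k\|^2\le e_k\le e_i+(t-1)(a^2+2P_*\beta_k). \qquad ∎
$$

**Lemma A.3 (From Residual to Distance).** *For every $q\ge0$ and $\delta>0$ there is $c>0$ such that every $\beta$-state with $|\beta-q|\le c$ and $\|r\|\le c$ has $d_q(\Theta)<\delta$.*

*Proof.* Take such a state, with $c\le1$. Let $\bar\Theta=\Theta+H$ be the point of $S_q$ nearest to $\Theta$, and put $d=\|H\|$. By (5) and convexity,

$$
F(\bar\Theta)\ge F(\Theta)-\langle Z+r,MH\rangle,\qquad h_\beta(M\bar\Theta-r)\ge h_\beta(M\Theta-r)+\langle Z,MH\rangle .
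$$

Add these and apply the triangle inequality for $h_\beta$ and $P$:

$$
J_q(\Theta)-\min J_q\le 2h_\beta(r)+\langle r,MH\rangle+|\beta-q|\,P(HD)\le Cc\,(1+d),
$$

where $C$ depends only on $q$ and the problem data.

Suppose $d\ge\delta$. Then $\bar\Theta-(\delta/d)H$ lies in the set $\{d_q=\delta\}$. This set is compact modulo $L_q$, so $J_q-\min J_q$ has a minimum $m>0$ on it, which does not depend on the state. Convexity along the segment from $\bar\Theta$ to $\Theta$ gives

$$
m\le(\delta/d)\,Cc\,(1+d)\le Cc\,(1+\delta).
$$

This is impossible once $c$ is small enough. ∎

*Proof of Theorem 3.1 for finite $B$.* Fix $\delta>0$ and let $c_q$ be the constant of Lemma A.3. We first choose a finite set $Q\subset[0,B]$ such that every $\beta\in[0,B]$ satisfies both of the following:

1. $|\beta-q|<c_q$ for some $q\in Q$;
2. $d_\beta\le d_{q'}+\delta$ for some $q'\in Q$.

Compactness of $[0,B]$ provides the first property. For the second, let $\beta>0$ and $\Theta\in S_\beta$. Comparing $J_\beta(\Theta)$ with $J_\beta(0)$ and with $J_\beta(\Theta_*)$ gives $J_0(\Theta)\le F(0)$ and $P(\Theta D)\le P_*$. So all these sets $S_\beta$ lie in one sublevel set of $J_1$. Cover it, modulo $L_1$, by finitely many cells of diameter at most $\delta$. Two solution sets that meet the same cells are within Hausdorff distance $\delta$. It therefore suffices to add to $Q$ the point $0$ and one $\beta$ for each collection of cells that occurs.

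Let $c=\min_{q\in Q}c_q$. Choose $N\ge1$ with $a^2/N<c^2$, and put $I=\{k\ge N:\beta_{k+1}\le B\}$. For $(t,\epsilon)$ close to $(1,0)$, Lemma A.2 gives $\|r_k\|\le c$ for all $k\in I$. By Lemma A.3,

$$
d_q(\Theta^{(k+1)})<\delta\qquad\text{whenever } k\in I,\ q\in Q,\ |\beta_k-q|\le c_q. \tag{9}
$$

Every $k\in I$ has such a $q$, by property 1. This proves the second bound in (3), with $N+1$ in place of $N$.

Every $q\in Q$ has such a $k$ when $(t,\epsilon)$ is close to $(1,0)$. Indeed, the points $\beta_k$, $k\in I$, begin at $\beta_N\to0$, end above $B/t^2$, and have gaps at most $(t-1)B$. Property 2 now proves the first bound in (3), with $2\delta$ in place of $\delta$.

For a start at the leaves we may take $N=1$ above. The two remaining iterates $\Theta^{(0)}=\Theta^{(1)}$ lie in $S_0$, so the second bound holds for all $k\ge0$.

Finally, an expectation is at most the corresponding supremum, so (4) follows except for the contribution of the indices $k\le N$ under a general start. These finitely many iterates stay bounded as $(t,\epsilon)\to(1,0)$, because (2) consists of a linear solve and soft thresholding, which are continuous in the previous iterate and the penalty. Their total weight tends to zero, and hence so does their contribution. ∎

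**Remark.** If minimizers are unique, Lemma A.3 also applies to an exact $\beta_k$-state with the same $q$ as in (9). Hence $\|\Theta^{(k+1)}-\Theta^{(\beta_k)}\|<2\delta$ for all $k\in I$, and the theorem also holds with $\beta$ restricted to the grid $\{\beta_k\}$.

## B Extension to an Unbounded Penalty Range

Let $B=\infty$. We show that the exact path eventually stops moving, and that the iterates then stay near it.

The first fact is the standard exact-penalty argument. Let $\Theta_\infty$ minimize $J_0$ on the subspace $\{\Theta D=0\}$. It exists because $J_0=J_1$ there and the subspace contains $L_1$. Some subgradient of $J_0$ at $\Theta_\infty$ is orthogonal to this subspace, and so has the form $\Lambda D^T$. Thus

$$
J_0(\Theta)\ge J_0(\Theta_\infty)+\langle\Lambda,\Theta D\rangle .
$$

Since $P$ is a norm, there is $b>0$ with $|\langle\Lambda,V\rangle|<bP(V)$ for all $V\ne0$. It follows that $S_\beta=S_b\subset\{\Theta D=0\}$ for every $\beta\ge b$.

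Let $K$ be the first index with $\beta_K\ge b$. The finite case, on $[0,2b]$, gives the first bound in (3) for all $\beta$ and the second for indices up to $K$. It remains to treat $\Theta^{(k+1)}$ for $k\ge K$.

As $(t,\epsilon)\to(1,0)$, we have $K\to\infty$ and $\beta_K\to b$, and Lemma A.2 gives $r_K\to0$. Translations by $(\ell,M\ell,0)$ with $\ell\in L_1$ preserve states and residuals. Up to such translations, state $K$ stays bounded: its $\Theta$ is near $S_b$ by Lemma A.3, its $Y$ equals $M\Theta-r$, and its $Z$ is bounded by the Lipschitz constant of $h_{\beta_K}$. The conditions (5) pass to limits, so every limit point is an exact $b$-state. We can therefore choose exact $b$-states $(\Theta',Y',Z')$, depending on $(t,\epsilon)$, with $\|s_K-s'\|\to0$.

Compare state $k\ge K$ with this exact state. Since $\Theta'D=0$, we have $\Delta\beta\,\Delta P=(\beta_k-b)P_k\ge0$. By Lemma A.1, $\|s_k-s'\|$ is nonincreasing for $k\ge K$ and bounds $\|r_k\|$. By (6), it also bounds $\|Y^{(k)}-Y'\|$. Since $\|H\|\le\|MH\|$ for all $H$,

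$$
d_b(\Theta^{(k+1)})\le\|M(\Theta^{(k+1)}-\Theta')\|=\|Y^{(k)}-Y'+r_k\|\le2\|s_K-s'\|\to0,
$$

uniformly in $k\ge K$. This proves (3), and (4) follows as in Appendix A. ∎
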